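# A Tight Trade-off between Random Bits and Errors in On-line Learning with an Oblivious Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that a randomized on-line learner with hypotheses from a concept class $\mathcal C$ can make exponentially fewer prediction errors than any deterministic one, provided that the environment is oblivious. We ask how many random bits this takes. Let $R$ be the optimal expected number of errors for $\mathcal C$ with unlimited randomness. For every finite class, a total of $O(R)$ random bits suffices for $O(R)$ errors, however large the class, the domain and the number of examples may be. More generally, $r$ bits suffice for $O(R+R^2/r)$ errors, once $r$ exceeds a threshold that is logarithmic in the dual Helly number and the dual VC-dimension.

This trade-off is optimal. For every $r$ between a constant times $\log R$ and $R$ there is a class whose threshold is below $r$, and on which $r$ random bits leave $\Omega(R^2/r)$ errors. On this class they save only a constant factor over a deterministic learner. The same trade-off holds for learners that may change their hypothesis after every example.

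## 1 INTRODUCTION

We begin by recalling the model of Maass [M]. Let $\mathcal C\subseteq 2^X$ be a concept class over a finite domain, with $|\mathcal C|\ge2$. An *example* is a pair $z=\langle x,b\rangle\in X\times\{0,1\}$, and a *sample* is a set $S$ of examples. We write

$$\operatorname{err}(z):=\{H\in\mathcal C\mid H(x)\ne b\},\qquad \operatorname{err}(S):=\bigcup_{z\in S}\operatorname{err}(z).$$

A sample or sequence of examples is *realizable* if some concept of $\mathcal C$ is consistent with it.

A deterministic learning algorithm assigns a hypothesis from $\mathcal C$ to each finite sequence of examples. It makes an *error* when its current hypothesis lies in $\operatorname{err}(z)$ for the next example $z$. It is *conservative* if it changes its hypothesis only after an error. It may nevertheless remember all examples. A randomized algorithm $B$ is a distribution over deterministic ones, and $\operatorname{Errors}(B,\sigma)$ is its expected number of errors on the sequence $\sigma$. An oblivious environment fixes $\sigma$ in advance, and the learning complexity in [M] is

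$$R:=\text{RLC-OBL}(\mathcal C):=\inf_{B\text{ conservative}}\ \sup_{\sigma\text{ realizable}}\operatorname{Errors}(B,\sigma).$$

Maass proved $R\le\ln|\mathcal C|$, whereas the deterministic complexity $\mathrm{LC}(\mathcal C)$ can be $|\mathcal C|-1$. He also suggested that random bits can be traded against the simplicity of the hypotheses [M, Remark 2.9(c)]. We keep the hypotheses in $\mathcal C$ and ask how the number of *errors* grows as random bits are withdrawn.

Define $\text{RLC-OBL}_r(\mathcal C)$ like $R$, but require $B$ to be uniform on a list of $2^r$ deterministic conservative algorithms. Thus $B$ has $r$ random bits for the entire learning process, and $\text{RLC-OBL}_0=\mathrm{LC}$.

Two parameters of $\mathcal C$ will occur, both under a logarithm.

- The *dual Helly number* $K\ge2$ is the largest size of an inclusion-minimal unrealizable sample ([BCGS], [HLM]). A sample is therefore realizable if all its subsets of size at most $K$ are.
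- The number $d\ge1$ is the VC-dimension of the family of sets $\operatorname{err}(z)\subseteq\mathcal C$. Up to a constant factor it is the dual VC-dimension of $\mathcal C$. Clearly $d\le\log(2|X|)$.

Here $\log$ is the binary logarithm. There is one obvious obstacle to saving random bits:

$$\text{RLC-OBL}_r(\mathcal C)\ \ge\ \mathrm{LC}(\mathcal C)/2^r\ \ge\ (K-1)/2^r. \tag{1}$$

Indeed, no algorithm on the list makes more than $2^r$ times the average number of errors, and a minimal unrealizable sample of size $K$ supplies $K-1$ counterexamples to any deterministic algorithm. One might guess that (1) is the only obstacle, so that $O(\log\mathrm{LC}(\mathcal C))$ bits always yield $O(R)$ errors. We show that in the worst case errors are instead inversely proportional to the number of bits.

In section 2 we prove the upper bound $O(R+R^2/r)$. In section 3 we construct classes that attain it. In section 4 we extend both results to algorithms that are not conservative, and compare them with earlier work. As in [M], computation time is not counted.

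## 2 ERROR BOUNDS FOR LEARNING WITH FEW RANDOM BITS

**Theorem 2.1.** There is an absolute constant $c$ such that for every finite concept class $\mathcal C$, every real $k\ge1$ and every integer $r\ge\log(Kd\log K)+ck$,

$$\text{RLC-OBL}_r(\mathcal C)\le 2+64R+\frac{32R^2}{k}.$$

**Proof.** An optimal learner may spread its probability thinly over hypotheses, each of which can be refuted by an example that carries hardly any information. If we merely sampled a few of these hypotheses, the environment could refute them one after another. We therefore first move the probability to hypotheses that are immune to such examples (Lemma 2.3), and only then sample (Lemma 2.4).

Progress is measured by the complexity of the remaining task. For $\emptyset\ne V\subseteq\mathcal C$ define $\varphi(V)$ like $R$, but with the supremum restricted to sequences consistent with some concept in $V$. Hypotheses still range over $\mathcal C$. Thus $0\le\varphi(V)\le\varphi(\mathcal C)=R$.

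**Lemma 2.2.** For each nonempty $V\subseteq\mathcal C$ there is a distribution $\mu_V$ on $\mathcal C$ such that

$$\mu_V(\operatorname{err}(S))\le\varphi(V)-\varphi(V\setminus\operatorname{err}(S))$$

for every sample $S$ with $V\setminus\operatorname{err}(S)\ne\emptyset$.

**Proof.** Let $B$ achieve $\varphi(V)+\varepsilon$, and let $\mu$ be the distribution of its first hypothesis. Present $S$ in any order. Since $B$ is conservative, it errs at least once if its first hypothesis lies in $\operatorname{err}(S)$. Its behavior after $S$ is again a randomized conservative algorithm, which can be confronted with any sequence consistent with a concept in $V\setminus\operatorname{err}(S)$. Hence

$$\varphi(V)+\varepsilon\ge\mu(\operatorname{err}(S))+\varphi(V\setminus\operatorname{err}(S)).$$

Let $\mu_V$ be a limit point of these distributions as $\varepsilon\to0$. ∎

For $k\ge1$ and $0<\theta\le1/2$ set

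$$\eta:=\frac{e^{-k}}{2K},\qquad \lambda:=\frac{k+\ln2+R\ln(1/\theta)}{(1-\theta)k}. \tag{2}$$

Given a distribution $\mu$ on $\mathcal C$, a sample $S$ and a set $\Lambda\subseteq\mathcal C$, we call the pair $(S,\Lambda)$ *admissible* if

$$\mu(\operatorname{err}(z)\setminus\Lambda)<\eta\qquad\text{for every }z\in S.$$

This condition concerns each example separately. It allows $\mu(\operatorname{err}(S))=1$ even when $\Lambda=\emptyset$.

**Lemma 2.3.** For every distribution $\mu$ on $\mathcal C$ there is a distribution $q$ on $\mathcal C$ such that

$$q(\operatorname{err}(S))\le\lambda\,\mu(\Lambda)\qquad\text{for all admissible }(S,\Lambda).$$

**Proof.** Suppose not. Apply the minimax theorem to the finite matrix with entries $\mathbf 1[H\in\operatorname{err}(S)]-\lambda\mu(\Lambda)$. It gives a distribution $\pi$ on admissible pairs with $\gamma>\lambda\varepsilon$, where

$$\gamma:=\min_{H\in\mathcal C}\Pr_\pi[H\in\operatorname{err}(S)],\qquad \varepsilon:=E_\pi\,\mu(\Lambda).$$

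Choose $\tau>0$ with $\tau\varepsilon\le k$ and $\tau\gamma>\lambda k$. (Take $\tau=k/\varepsilon$ if $\varepsilon>0$, and $\tau$ large otherwise.) Draw $t$ from the Poisson distribution with mean $\tau$, and then $t$ independent pairs $(S_i,\Lambda_i)$ from $\pi$. Let $p$ be the probability that $S_1\cup\dots\cup S_t$ is realizable. We estimate $p$ from both sides.

Put $G:=\mathcal C\setminus\bigcup_i\Lambda_i$. By convexity,

$$E\,\mu(G)=\sum_{H}\mu(H)\,e^{-\tau\Pr_\pi[H\in\Lambda]}\ge e^{-\tau\varepsilon}\ge e^{-k}.$$

Since $\mu(G)\le1$, the event $\mu(G)\ge e^{-k}/2=K\eta$ has probability at least $e^{-k}/2$. By admissibility, every $z\in\bigcup_iS_i$ satisfies $\mu(\operatorname{err}(z)\cap G)<\eta$. So in this event any $K$ of these examples are consistent with a common member of $G$, and $\bigcup_iS_i$ is realizable. Thus

$$p\ge e^{-k}/2. \tag{3}$$

Now fix $R'>R$ and a conservative algorithm $B$ with at most $R'$ expected errors on every realizable sequence. Present $S_1,\dots,S_t$ to $B$ in succession, each in a fixed order. Let $N$ count the indices $i$ for which the hypothesis held just before $S_i$ lies in $\operatorname{err}(S_i)$. Given $t$, the coins of $B$ and the earlier samples, each index is counted with probability at least $\gamma$. Hence

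$$E\,\theta^N\le E\,(1-(1-\theta)\gamma)^t=e^{-(1-\theta)\gamma\tau}.$$

Since $B$ is conservative, it makes at least $N$ errors. For each realizable outcome of the samples, Jensen's inequality over the coins of $B$ therefore gives $E_B\,\theta^N\ge\theta^{R'}$. Thus $p\,\theta^{R'}\le E\,\theta^N$. Letting $R'$ tend to $R$ we obtain

$$p\le\theta^{-R}e^{-(1-\theta)\gamma\tau}<\theta^{-R}e^{-(1-\theta)\lambda k}=e^{-k}/2,$$

which contradicts (3). ∎

For the rest of this section let $\theta=1/2$, so that $1\le\lambda\le4+2R/k$. Put $u:=1/(8\lambda)$ and $s:=2^r$.

**Lemma 2.4.** For every distribution $\mu$ on $\mathcal C$ there is a list $H_1,\dots,H_s\in\mathcal C$ such that every sample $S$ with $\mu(\operatorname{err}(S))\le u$ is consistent with at least $s/2$ entries of the list.

**Proof.** We use Haussler's packing theorem ([H], see [MY, Theorem 2.1]): for every distribution $\mu$ and $0<\delta<1$, a set family of VC-dimension $d\ge1$ has a subfamily $\mathcal N$ of size at most $(4e^2/\delta)^d$ such that each member of the family differs from some member of $\mathcal N$ in measure at most $\delta$. Apply it to the sets $\operatorname{err}(z)$ with $\delta:=\eta^2/4$.

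Let $\mathcal L$ consist of all unions $\Lambda$ of at most $2/\eta$ members of $\mathcal N$ that satisfy $\mu(\Lambda)\le2u$, including the empty union. Then

$$\ln|\mathcal L|=O\big(d\,\eta^{-1}\ln(1/\eta)\big)=O\big(Kd\,e^k(k+\log K)\big).$$

So $s>8\ln|\mathcal L|$ if the constant $c$ is large enough. For $\Lambda\in\mathcal L$ put

$$S_\Lambda:=\{z\mid\mu(\operatorname{err}(z)\setminus\Lambda)<\eta\}.$$

We claim that each $S$ with $\mu(\operatorname{err}(S))\le u$ is contained in some $S_\Lambda$. Start with $T=\emptyset$. As long as some $z\in S$ has $\mu(\operatorname{err}(z)\setminus\operatorname{err}(T))\ge\eta/2$, add it to $T$. This stops with $|T|\le2u/\eta$. Replace each set $\operatorname{err}(z)$, $z\in T$, by a $\delta$-close member of $\mathcal N$, and let $\Lambda$ be the union of these members. Then

$$\mu(\Lambda\,\triangle\operatorname{err}(T))\le|T|\,\delta\le u\eta/2.$$

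Hence $\Lambda\in\mathcal L$. Moreover $\mu(\operatorname{err}(z)\setminus\Lambda)<\eta/2+u\eta/2\le\eta$ for all $z\in S$, which proves the claim.

Draw $H_1,\dots,H_s$ independently from the distribution $q$ of Lemma 2.3. Each pair $(S_\Lambda,\Lambda)$ is admissible, so $q(\operatorname{err}(S_\Lambda))\le2\lambda u=1/4$. By Hoeffding's inequality, more than half of the entries fall into $\operatorname{err}(S_\Lambda)$ with probability at most $e^{-s/8}<1/|\mathcal L|$. Hence some list works for all $\Lambda\in\mathcal L$. ∎

We now complete the proof of Theorem 2.1. For every nonempty $V$ fix a list for $\mu_V$ according to Lemma 2.4. Divide a realizable sequence into *phases* as follows. Let $V$ be the set of concepts consistent with all examples before the current phase, and let $S$ be the set of examples seen during it. The phase ends as soon as $\mu_V(\operatorname{err}(S))>u$, and the next one begins at once. By Lemma 2.2 each completed phase lowers $\varphi$ by more than $u$. So there are at most $R/u+1$ phases.

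An entry of the list for $\mu_V$ is *live* if it is consistent with $S$. At least $s/2$ entries of the current list are always live.

We define algorithms $A_1,\dots,A_s$ jointly. They start with arbitrary hypotheses. After each example we first update the phase. Then we go through the algorithms that erred on this example, in order of their indices. Each is assigned a live entry that has been assigned least often in the current phase, with ties broken by position. All of this is determined by the sequence of examples, so each $A_j$ is a deterministic conservative algorithm.

An algorithm that was assigned a still live entry in this phase has not erred since, and still holds that entry. Hence, just before an assignment, the live entries have been assigned at most $s-1$ times in total, and one of them at most once. It follows that no entry is assigned more than twice in a phase. Every error leads to one assignment, so the $s$ algorithms together make at most $2s(R/u+1)$ errors. Their average is at most

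$$2+16\lambda R\le2+64R+32R^2/k.\qquad∎$$

**Corollary 2.5.** For every finite concept class $\mathcal C$:

(a) $\text{RLC-OBL}_r(\mathcal C)=O(R+R^2/r)$ for all $r\ge2\log(Kd)+5c$.

(b) There is an $r=O(R)$ with $\text{RLC-OBL}_r(\mathcal C)=O(R)$.

**Proof.** We first show

$$R\ge\tfrac12\text{VC-dim}(\mathcal C)\ge\tfrac12,\qquad \ln K\le R+1,\qquad \log d\le2R+1. \tag{4}$$

We choose examples one at a time, and let $V$ be the set of concepts consistent with those chosen so far. On each point of a shattered set, one of the two labels gives an example $z$ with $\mu_V(\operatorname{err}(z))\ge1/2$. By Lemma 2.2 choosing it lowers $\varphi$ by at least $1/2$. This proves the first claim.

Next take a minimal unrealizable sample $S$ of size $K$, and suppose that $j\le K-2$ of its examples have been chosen. Lemma 2.2 gives $\mu_V(\operatorname{err}(z))=0$ for each chosen $z$. Since $\operatorname{err}(S)=\mathcal C$, another $z\in S$ has $\mu_V(\operatorname{err}(z))\ge1/(K-j)$. Choosing it leaves $V$ nonempty and lowers $\varphi$ by at least this amount. Hence $R\ge\frac12+\dots+\frac1K\ge\ln K-1$.

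Finally, the set system dual to the sets $\operatorname{err}(z)$ has the same VC-dimension as $\mathcal C$. Assouad's inequality [A] therefore gives $d<2^{\text{VC-dim}(\mathcal C)+1}$, which proves (4).

In (a) we have $\log(Kd\log K)\le1.6\log(Kd)\le0.8\,r$, so Theorem 2.1 applies with $k=r/(5c)$. For (b) take $k=R+1$ and use (4). ∎

**Remark 2.6.** By (1), an algorithm with at most $E$ expected errors needs at least $\log(K-1)-\log E$ bits. So a threshold of order $\log K$ cannot be avoided. We do not claim that the term $\log d$ is necessary. For $X=\{0,1\}^n$ it is at most $\log(n+1)$.

## 3 CLASSES FOR WHICH MANY RANDOM BITS ARE NEEDED

**Theorem 3.1.** Let $r$ and $D$ be positive integers with $16Dr\le2^r$. There is a finite concept class $\mathcal C$ with the following properties.

(a) $96Dr\le\text{RLC-OBL}(\mathcal C)\le\ln|\mathcal C|\le183Dr$.

(b) $\mathrm{LC}(\mathcal C)=O(D^2r)$, $K=O(D^2r)$ and $d=O(Dr)$.

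(c) For any $2^r$ deterministic algorithms, conservative or not, there is a single realizable sequence on which each of them makes at least $16D^2r$ errors.

**Proof.** The class will be a tree of depth $D$. At each node the learner must choose between dense hypotheses, which err often on random negative examples, and sparse ones. Each sparse hypothesis carries a marker, so the environment can refute it cheaply once it knows that this hypothesis is in use.

Set

$$\ell:=4r,\qquad a:=64D,\qquad M:=a\ell=256Dr,\qquad n:=3^\ell,$$

and let $Y:=\{1,\dots,\ell\}\times\{1,\dots,a\}$. A *word* is a subset of $Y$ with exactly one point in each of the $\ell$ rows. There are words $w_1,\dots,w_n$ such that

$$|U|<M/4\ \Longrightarrow\ |\{j\mid w_j\subseteq U\}|<3a\qquad\text{for all }U\subseteq Y. \tag{5}$$

To see this, choose the words uniformly and independently. By the inequality of the arithmetic and geometric means, a fixed $U$ with $|U|<M/4$ contains a random word with probability at most $4^{-\ell}$. So it contains $3a$ of the words with probability at most $(n4^{-\ell})^{3a}=(27/64)^M<2^{-M}$. A union bound over $U$ gives (5).

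The *nodes* are the sequences $v$ over $\{1,\dots,n\}$ of length at most $D$. Each node owns a copy $Y_v:=\{v\}\times Y$ of $Y$. Each node other than the root owns two further points $\alpha_v$ and $\beta_v$. The domain $X$ consists of all these points. Define

$$P_{\rm root}:=\emptyset,\qquad P_{vj}:=P_v\cup(\{v\}\times w_j)\cup\{\alpha_{vj},\beta_{vj}\}.$$

The concepts *of node $v$* are

- the *dense* concepts $P_v\cup(\{v\}\times U)$, where $U\subseteq Y$ and $|U|\ge M/4$;
- the *stub* $P_v\setminus\{\beta_v\}$, if $v$ is not the root.

Let $\mathcal C$ consist of the concepts of all nodes. The following is immediate from the definition.

(∗) A concept that contains $\beta_v$ contains $P_v$. A concept that contains $P_v$ is either a dense concept of $v$, or a concept of a node in the subtree of a child $vj$. In the second case it contains the stub of $vj$ as a subset, its intersection with $Y_v$ is $\{v\}\times w_j$, and all its points outside $P_v\cup Y_v$ are owned by nodes in the subtree of $vj$.

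*Proof of (a).* There are at most $2n^D$ nodes, each with at most $2^M$ concepts. Hence

$$\ln|\mathcal C|\le\ln2+D\ell\ln3+M\ln2\le183Dr.$$

The bound $R\le\ln|\mathcal C|$ is [M, Theorem 2.1]. The dense concepts of the root shatter $3M/4$ points, so (4) gives $R\ge3M/8=96Dr$.

*Proof of (b).* We describe a deterministic learner that walks down the tree. At node $v$ it knows that the target contains $P_v$. By (∗), a positive counterexample outside $P_v\cup Y_v$ *reveals* the child $vj$ in whose subtree the target lies.

The learner starts with $U:=Y$. While $|U|\ge M/4$ it proposes $P_v\cup(\{v\}\times U)$. A negative counterexample lies in $\{v\}\times U$, and the learner deletes the corresponding point from $U$. Thus the part of the target in $Y_v$ always lies in $\{v\}\times U$, and any positive counterexample reveals the child.

Suppose that $|U|$ drops below $M/4$. Then the target is not a dense concept of $v$, and the correct child $vj$ satisfies $w_j\subseteq U$. By (5) there are fewer than $3a$ candidates. The learner proposes their stubs in turn until a counterexample reveals the child. By (∗), every counterexample to the stub of the correct child does so.

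Once $vj$ is revealed, the learner proposes its stub. If this is refuted, the target contains $P_{vj}$, and the learner moves to $vj$. At depth $D$ the target is a dense concept of $v$ and is found in the first loop. Altogether

$$\mathrm{LC}(\mathcal C)\le(D+1)(M+3a+1)=O(D^2r).$$

The other claims follow from $K\le\mathrm{LC}(\mathcal C)+1$, $d\le\log(2|X|)$ and $|X|\le2n^D(M+2)$.

*Proof of (c).* Put $Q:=16Dr$ and $t:=8Q=M/2$. We build the sequence in $D$ stages, starting at the root. In the stage at node $v$ we force $Q$ errors on each of the $2^r$ algorithms. We also find a child $vj$ such that all concepts containing $P_{vj}$ are consistent with the examples of this stage. The next stage takes place at $vj$. Any dense concept of the final node is then consistent with the whole sequence, and each algorithm makes at least $DQ=16D^2r$ errors.

Call an algorithm *unfinished* if it has made fewer than $Q$ errors in the present stage. Draw $y_1,\dots,y_t$ uniformly and independently from $Y_v$. For $i=1,\dots,t$ do the following.

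1. As long as some unfinished algorithm holds a hypothesis $H$ that is not a dense concept of $v$, refute $H$. If $v$ is not the root and $\beta_v\notin H$, present $\langle\beta_v,1\rangle$. Otherwise $H$ contains some $\alpha_{vj}$ by (∗). In that case present $\langle\alpha_{vj},0\rangle$ and call the index $j$ *banned*.
2. Present $\langle y_i,0\rangle$.

Each example in step 1 is an error of an unfinished algorithm. So the stage contains at most $2^rQ\le4^r$ such examples, and at most $4^r$ indices are banned.

Fix one algorithm. Let $I_i=1$ if it is finished before $y_i$ is presented or errs on $y_i$, and let $I_i=0$ otherwise. A dense concept of $v$ contains at least a quarter of $Y_v$. So $I_i=1$ with probability at least $1/4$, given $y_1,\dots,y_{i-1}$. If the algorithm is still unfinished at the end, then $\sum_iI_i<Q$. By Markov's inequality this has probability at most

$$2^Q\,E\,2^{-\sum_iI_i}\le2^Q(7/8)^{8Q}\le2^{-Q/2}.$$

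Hence all algorithms finish, except with probability at most $2^{r-Q/2}\le2^{-7r}$.

Call an index $j$ *untouched* if no $y_i$ lies in $\{v\}\times w_j$. This has probability $(1-1/a)^t\ge4^{-t/a}=2^{-\ell}$. The fraction of untouched indices is at most $1$, so it is at least $2^{-\ell-1}$ with probability at least $2^{-\ell-1}>2^{-7r}$.

We may therefore fix $y_1,\dots,y_t$ so that all algorithms finish and the number of untouched indices is at least

$$n\,2^{-\ell-1}=\tfrac12(81/16)^r>4^r.$$

The last inequality holds because $r\ge4$. Some untouched index $j$ is then not banned. By (∗), every concept containing $P_{vj}$ is consistent with the examples of the stage. ∎

**Corollary 3.2.** There is a constant $c'$ such that for all integers $m\ge2$ and $r$ with $c'\log m\le r\le m$, some class $\mathcal C$ satisfies the hypothesis of Corollary 2.5(a) and

$$R=\Theta(m),\qquad \text{RLC-OBL}_r(\mathcal C)=\Theta(\mathrm{LC}(\mathcal C))=\Theta(R^2/r).$$

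**Proof.** Apply Theorem 3.1 with $D=\lfloor m/r\rfloor$. For large $c'$ we have $16Dr\le16m\le2^r$. The hypothesis of Corollary 2.5(a) holds because $Kd=O(m^3)$. ∎

In particular, the number of bits in Corollary 2.5(b) cannot be lowered to $o(R)$, even for classes with $\mathrm{LC}(\mathcal C)=O(R^2)$.

**Remark 3.3.**

(a) All $2^r$ algorithms fail on the same sequence. Hence the lower bound persists if the $r$ bits are advice from a helper who knows that sequence.

(b) The bound also applies to an algorithm that tosses fair coins on demand and uses at most $r/2$ tosses in expectation on every realizable sequence. Fix the first $r$ tosses in all possible ways, and switch to a fixed hypothesis if a further toss is requested. On the sequence from Theorem 3.1(c), the original algorithm requests no further toss with probability at least $1/2$. So it makes at least $8D^2r$ expected errors.

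## 4 COMPARISONS WITH OTHER MODELS AND METHODS

Recent work on randomized proper on-line learning lets the hypothesis change after every example. Define $F:=\text{RLC-FREE}(\mathcal C)$ and $\text{RLC-FREE}_r(\mathcal C)$ as in section 1, but without requiring the algorithms to be conservative. Then $F\le R$. In this model the loss from saving random bits can be made arbitrarily small.

**Theorem 4.1.** There is a constant $c''$ such that for every finite concept class $\mathcal C$:

(a) $\text{RLC-FREE}_r(\mathcal C)=O(F+F^2/r)$ for all $r\ge2\log(Kd)+c''$.

(b) For every $0<\varepsilon\le1/2$ there is an $r=O\big(\frac F\varepsilon\log\frac1\varepsilon\big)$ with $\text{RLC-FREE}_r(\mathcal C)\le(1+\varepsilon)F$.

The bound in (a) is attained by the classes of Corollary 3.2.

**Proof.** Lemmas 2.2 and 2.3 used conservativeness only to conclude that an algorithm holding a hypothesis in $\operatorname{err}(S)$ errs while $S$ is presented. For $|S|=1$ this is true of every algorithm. So both lemmas hold in the present model for one-element samples, with $F$ in place of $R$ in (2) and with the corresponding potential $\varphi$. The proof of (4) applied Lemma 2.2 only to such samples, so (4) also holds for $F$.

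Fix $V$, and let $q$ be the distribution of Lemma 2.3 for $\mu_V$. The pair $(\{z\},\operatorname{err}(z))$ is always admissible, and $(\{z\},\emptyset)$ is admissible if $\mu_V(\operatorname{err}(z))<\eta$. Thus $q(\operatorname{err}(z))\le\lambda\mu_V(\operatorname{err}(z))$ for all $z$, and $q(\operatorname{err}(z))=0$ whenever $\mu_V(\operatorname{err}(z))<\eta$.

We use the theorem on relative approximations ([LLS], [HS]): if $s$ is at least a suitable constant times $d\,\theta^{-2}\eta^{-1}\ln(1/\eta)$, then with positive probability $s$ independent draws from $q$ hit every set $W$ of a given family of VC-dimension $d$ with frequency at most $(1+\theta)\max\{q(W),\eta\}$. Since $\lambda\ge1$, this gives a list of $s$ concepts from the support of $q$ such that, for every $z$, the fraction of entries in $\operatorname{err}(z)$ is at most $(1+\theta)\lambda\,\mu_V(\operatorname{err}(z))$.

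Let $A_j$ always use the $j$-th entry of the list for $V$, where $V$ is the set of concepts consistent with the examples so far. By Lemma 2.2, the fraction of algorithms that err on the next example is at most $(1+\theta)\lambda$ times the decrease of $\varphi$. Summing over the sequence gives

$$\text{RLC-FREE}_r(\mathcal C)\le(1+\theta)\lambda F\qquad\text{for }r\ge\log(Kd\log K)+O(k+\log(1/\theta)).$$

With $\theta=1/2$, part (a) follows as in Corollary 2.5. For (b) take $\theta=\varepsilon/4$ and $k=(\ln2+F\ln(1/\theta))/\theta$. Then $(1+\theta)\lambda=(1+\theta)^2/(1-\theta)\le1+\varepsilon$, and (4) bounds the number of bits.

Finally, the classes of Theorem 3.1 have $F=\Theta(Dr)$ by (4) and $F\le R$, and part (c) of that theorem covers all deterministic algorithms. ∎

**Remark 4.2.** We return to the exchange of random bits for less simple hypotheses that Maass suggested. An algorithm with $r$ bits can always be replaced by the majority vote of its $2^r$ deterministic algorithms, which at most doubles the error bound. No comparable conversion exists in the other direction.

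In the class of Theorem 3.1, every set $P_v\cup(\{v\}\times T)$ with $T\subseteq Y$ is the majority of three dense concepts, obtained by adding three disjoint quarters of $Y$ to $T$. Let the learner at node $v$ propose this set, with $T$ the known positive points of $Y_v$. All counterexamples are then positive. If the target is a dense concept of $v$, it is found after at most $M$ errors. Otherwise the child is revealed after at most $\ell+1$ errors, and its stub is tested as before. This deterministic learner makes at most $D(\ell+2)+M=O(R)$ errors. So a vote of three concepts achieves $O(R)$ errors on classes where a single concept and $r$ random bits leave $\Omega(R^2/r)$.

We close with the relation to earlier work. Let $L$ be the Littlestone dimension, which is LC-ARB in [M]. Hanneke, Livni and Moran [HLM] proved $\mathrm{LC}=O(LK\log K)$, and showed that votes of $O(d)$ concepts achieve $O(L)$ errors. For $T$ examples, Daskalakis and Golowich [DG] gave a randomized proper learner with $O(L\log^6T)$ expected errors. Chase and Mehalel [ChM] improved this to $O(L\log T)$, which is optimal in the worst case. These works place no limit on the number of random bits. Our bounds are relative to the optimum for each individual class and do not depend on $T$.

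Algorithms whose number of random bits is independent of the input length were called "barely random" in [RWS]. The closest general result known to us is due to Cosson and Massoulié [CoM]: for metrical task systems with $n$ states, $2\log n$ bits preserve the competitive ratio up to a factor of two. The counterpart of $n$ here is $|\mathcal C|$, which is not bounded by any function of $R$. Our balanced assignment within a phase is the familiar strategy for the uniform metric ([BLS], and [CoM] for teams of deterministic algorithms).

Lemma 2.4 provides a weak net for those sets $\mathcal C\setminus\operatorname{err}(S)$ that have measure close to one. The idea of combining the Helly property with Haussler's theorem comes from Moran and Yehudayoff [MY], whose weak $\varepsilon$-nets have size $(120K^2/\varepsilon)^{4Kd\ln(1/\varepsilon)}$. The use of duality in Lemma 2.3 follows the pattern of Alon and Kleitman [AK]. The new step is that an optimal learner itself bounds the probability that a random sample is realizable. This removes $K$ and $d$ from the exponent, and yields lists of size $2^{O(k)}Kd\log K$ for sets of measure $1-\Omega(k/(R+k))$.
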